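\documentclass[12pt,fleqn]{article}
\usepackage{a4wide,amsmath,amssymb}
\newcommand{\eqn}[1]{Eq.~(\ref{#1})}
\newcommand{\Kube}{\mathbf{K}}
\newcommand{\intk}{\int_\Kube}
\newcommand{\Exp}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\B}{\mathcal{B}}
\newcommand{\prop}{\mathcal{G}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\la}{\lambda}
\newcommand{\vp}{\varepsilon}
\newcommand{\vt}{\vartheta}
\begin{document}

\title{\bf Perturbation series and instanton walls\\
for quadratic discrepancies: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $N$ random points, the moment generating function $G(z)$ of a quadratic
discrepancy is a path integral. Van Hameren and Kleiss derived from it a formal
series in $1/N$, and argued that instantons leave this series intact but put a
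wall in the $z$-plane. We give a short and complete proof. If the kernel of the
discrepancy has a uniformly convergent expansion in bounded eigenfunctions, the
series is asymptotic to all orders in a half-plane $\re z<z_c$, and $G(z)$ grows
exponentially with $N$ for real $z>z_c$. For the $L_2^*$-discrepancy in one
dimension, a change of variable in Wirtinger's inequality gives $z_c=\pi^2/2$
and excludes all instantons up to that value. For the Lego discrepancy (the
$\chi^2$-statistic) we obtain $z_c$ in closed form.
\end{abstract}

\section{Introduction}
A point set for numerical integration can be judged by its mean squared error
over a {\em problem class} of integrands \cite{nieder,woz}. Multiplied by the
number $N$ of points, this is a {\em quadratic discrepancy} $D_N$. To tell
whether a given value is small, one compares it with the values produced by
random points, whose distribution is encoded in $G(z)=\Exp{e^{zD_N}}$.

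Van Hameren and Kleiss \cite{hk} wrote $G$ as a path integral and expanded it in
$1/N$; the first corrections were computed in \cite{hkp}. They found non-trivial
stationary points of the action, called {\em instantons}, and concluded that
these do not harm the series, although they make $G$ ill-defined for large $N$
beyond a {\em wall}. Their series is formal. For the Lego class, their instanton
analysis follows branches of solutions and the spectrum of a Hessian. For the
Wiener class, it uses the period and the action of an anharmonic oscillator,
whose behavior is inferred from power series, approximations and numerical
integration.

Rigorous results can be assembled from the probability literature. Expansions
for von Mises statistics were studied in \cite{csorgo,gotze}, and large
deviations in \cite{mogul}. Closest to our subject is the work of Albeverio and
Liang \cite{al}, which continues \cite{bolt}. In a more general setting, and for
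real couplings, they obtain expansions to all orders. They use the same Gaussian
transform, localize by the large deviation principle, and estimate the regions
that were cut off. Bounds uniform in $N$ for a singular kernel are given in
\cite{dgr}. The position of the wall needs a separate input. For the Wiener
class this can be the sharp logarithmic Sobolev inequality \cite{lsi}, or the
Lebedev--Milin inequality, which is applied to mean-field transitions in
\cite{mr}.

In this paper we take a shorter route. There is no numbered theorem in
\cite{hk}, so we take the conclusions of that paper together as its main
theorem. The terms are defined in Section~2. In particular, a class is
{\em regular} if its kernel has a uniformly convergent expansion in bounded
eigenfunctions, as it does in both examples of \cite{hk}.

\medskip\noindent{\bf Theorem.} {\em Consider a Gaussian problem class on a
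countable basis with $0<\Exp{D_N}<\infty$.
\begin{enumerate}
\item[(i)] The path integral formula (\ref{path}) holds for all real $z$, and
for all complex $z$ with $G(\frac12(|z|+\re z))<\infty$. For a regular class it
holds for all $z$. If $\re z\le0$, then $G(z)$ tends to the product $G_0(z)$ of
\eqn{zero} as $N\to\infty$.
\item[(ii)] If all moments of $D_1$ are finite, then for every $L\ge1$
\begin{equation}
   G(z)\;=\;\sum_{j<L}G_j(z)\,N^{-j}+\Ord(N^{-L})\;\;,
\label{series}
\end{equation}
locally uniformly in $\re z<0$. The $G_j$ are the sums of Feynman diagrams
(\ref{coef}), and do not depend on the gauge.
\item[(iii)] For a regular class there is a number $z_c>0$ such that
\eqn{series} holds locally uniformly in $\re z<z_c$, while $\Exp{|e^{zD_N}|}$
grows exponentially with $N$ if $\re z>z_c$. Instantons with negative action
exist exactly for real $z>z_c$.
\item[(iv)] For the Lego class with $M\ge2$ bins, the smallest of volume $w$,
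\begin{equation}
   G_0(z)=(1-2z)^{-\frac{M-1}{2}}\;\;,\quad
   z_c=\frac{\ell}{2\sinh\ell}\;\;,\quad \ell=\log\frac{1-w}{w}\;\;,
\label{legoresult}
\end{equation}
where $z_c=\frac12$ if $\ell=0$. There are no instantons for $2z\le w$.
\item[(v)] For the $L_2^*$-discrepancy in one dimension,
$G_0(z)=(\sqrt{2z}/\sin\sqrt{2z})^{1/2}$ and $z_c=\frac12\pi^2$. Instantons
exist exactly for real $z>\frac12\pi^2$, and all of them have negative action.
\end{enumerate}}

The moment condition in (ii) is needed for the diagrams to be finite. The growth
of $\Exp{|e^{zD_N}|}=G(\re z)$ is the meaning we give to the statement in
\cite{hk} that $G$ becomes undefined.

Two steps account for the simplification. First, we expand only for negative
$z$. There the integrand of the path integral has modulus at most one, and
Taylor's formula suffices. The maximum principle then carries the whole series
up to the wall, so that no large deviation theory is needed. Second, for the
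Wiener class, Wirtinger's inequality in a suitable co-ordinate both locates the
wall and excludes instantons in front of it. This replaces the period function
as well as the sharp non-linear inequalities mentioned above. We have not seen
these two arguments applied to the problem before. The path integral formula
already has a short derivation in \cite{hk}, which we only make precise. Other
borrowed devices are credited where they occur.

\section{General formalism}
Let $x_1,\ldots,x_N$ be independent and uniform in $\Kube=[0,1)^s$. As in
\cite{hk}, the problem class consists of the functions $\phi=\sum_n\phi_nu_n$,
with $u_n\in L^2(\Kube)$ and $w_n=\intk u_n\,dx$. Under the measure $\mu$, the
$\phi_n$ are independent centered normal variables with variances $\sigma_n^2$.
The discrepancy is
\begin{equation}
   D_N=N\int\eta_N^2[\phi]\,d\mu[\phi]\;\;,\quad
   \eta_N[\phi]=\frac1N\sum_{k=1}^N\phi(x_k)-\intk\phi\,dx\;\;.
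\label{disc}
\end{equation}
Only the centered function $\phi-\intk\phi\,dx=\sum_n\phi_n(u_n-w_n)$ enters.
This series converges in $L^2(d\mu\,dx)$ because $\Exp{D_N}<\infty$.

\subsection{The path integral}
\subsubsection{The formula}
For fixed points, $\sqrt N\eta_N$ is a centered normal variable, and by
\eqn{disc} its variance is $D_N$. Hence
$e^{zD_N}=\int\exp(\sqrt{2zN}\,\eta_N)\,d\mu$, which is the
Hubbard--Stratonovich transformation. The integrand factorizes over the points,
and averaging over them gives
\begin{equation}
   G(z)=\int\left(\intk e^{g[\phi(x)-\intk\phi\,dy]}\,dx\right)^{\!N}d\mu[\phi]
   \;\;,\quad g=\sqrt{\frac{2z}{N}}\;\;.
\label{path}
\end{equation}
For $z\ge0$, positivity justifies the exchange of the integrals, with the value
$+\infty$ allowed. For other $z$, the modulus of the integrand has total
integral $G(\frac12(|z|+\re z))$, and Fubini's theorem applies when this is
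finite. For $z<0$ it equals $1$.

\subsubsection{An orthonormal basis}
The vector $X(x)=(\sigma_n(u_n(x)-w_n))_n$ satisfies $\intk|X|^2dx=\Exp{D_N}$.
Thus $\intk X\otimes X\,dx$ is a positive operator of finite trace on square
summable sequences. Let $1/\la_1\ge1/\la_2\ge\cdots$ be its non-zero
eigenvalues, with orthonormal eigenvectors $v_n$. Almost every $X(x)$ lies in
the closed span of the $v_n$. The functions $e_n=\sqrt{\la_n}\,v_n\cdot X$ are
orthonormal and have mean zero.

From here on $\phi$ denotes the centered function. In the new basis,
\begin{equation}
   \phi=\sum_n\frac{\xi_ne_n}{\sqrt{\la_n}}\;\;,\quad
   D_N=\frac1N\sum_n\frac{1}{\la_n}\Big(\sum_{k=1}^Ne_n(x_k)\Big)^2\;\;,
\label{modes}
\end{equation}
with independent standard normal $\xi_n$. The covariance of $\phi$ is the kernel
$\B(x,y)=\sum_ne_n(x)e_n(y)/\la_n$, and $D_1=\B(x_1,x_1)$.

We call the class {\em regular} if each $e_n$ is bounded and
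$\sum_ne_n^2/\la_n$ converges uniformly. By Mercer's theorem this holds whenever
$\B$ is continuous on the closed cube, for example for the $L_2^*$-discrepancy
in any dimension. In a regular class $b=\sup_x\B(x,x)$ is finite and
$D_N\le Nb$, so that \eqn{path} holds for all $z$.

\subsection{Perturbation theory}
Let $\kappa_p$ be the $p$-th cumulant of $\phi(x)$ for fixed $\phi$ and uniform
$x$. In particular, $\kappa_2=\intk\phi^2dx=\sum_n\xi_n^2/\la_n$. For $z\le0$ we
therefore have $e^{z\kappa_2}d\mu=G_0(z)\,d\mu_z$, where $\mu_z$ is the centered
Gaussian probability measure with covariance $\prop_z$, the {\em propagator},
and
\begin{equation}
   G_0(z)=\prod_n\left(\frac{\la_n}{\la_n-2z}\right)^{1/2}\;\;,\quad
   \prop_z(x,y)=\sum_n\frac{e_n(x)e_n(y)}{\la_n-2z}\;\;.
\label{zero}
\end{equation}
For such $z$ the coupling $g$ is imaginary, and the inner integral in \eqn{path}
is a characteristic function. Its $N$-th power has modulus at most one and tends
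to $e^{z\kappa_2}$, so $G(z)\to G_0(z)$. By the continuity theorem for Laplace
transforms, $D_N$ converges in distribution to $\kappa_2$. This extends the
limit to $\re z\le0$ and completes (i).

Now assume that $\intk\B(x,x)^p\,dx<\infty$ for all $p$. The potential $V$ of
\cite{hk} is the part of the action beyond second order. With $\vp=N^{-1/2}$,
define $P_j$ by the formal series
\begin{equation}
   e^{-V}=\exp\Big(\sum_{p\ge3}\frac{(2z)^{p/2}\kappa_p}{p!}\,\vp^{p-2}\Big)
   =\sum_{j\ge0}P_j\,\vp^j\;\;.
\label{pot}
\end{equation}
For odd $j$, $P_j$ is odd in $\phi$. For even $j$, it is a polynomial in $z$ and
the integrals $\intk\phi^p\,dx$; for instance,
$P_2=\frac16z^2\kappa_4+\frac19z^3\kappa_3^2$. For $z\le0$ put
\begin{equation}
   G_j(z)=\int e^{z\kappa_2}P_{2j}\,d\mu=G_0(z)\int P_{2j}\,d\mu_z\;\;.
\label{coef}
\end{equation}
Wick's rule turns the last integral into a finite sum of integrated products of
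propagators. These are the Feynman diagrams. Since
\[
   |\prop_z(x,y)|\le\sqrt{\B(x,x)\B(y,y)}\;\sup_n|1-2z/\la_n|^{-1}\;\;,
\]
the same diagrams define $G_j$ as a holomorphic function on
$\re z<\frac12\la_1$.

On the segment $\Delta=[-\frac12,-\frac14]$, \eqn{series} holds uniformly, by
Taylor's formula under the integral sign (Appendix~A). We extend it as follows.

\medskip\noindent
$(*)$ {\em If $0\le a\le\frac12\la_1$ and $\sup_NG(a)<\infty$, then \eqn{series}
holds locally uniformly in $\re z<a$.}

\medskip\noindent
Let $Z$ be a compact subset of this half-plane. Take an open disc
$\Omega\supset Z\cup\Delta$ whose closure lies in the half-plane. By the
two-constants theorem \cite{ransford}, there is an $\alpha\in(0,1]$ such that
\begin{equation}
   \sup_Z|F|\le\big(\sup_\Delta|F|\big)^\alpha
   \quad\textrm{for all holomorphic $F$ on $\Omega$ with $|F|\le1$}\;.
\label{twoconst}
\end{equation}
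(This is the maximum principle for $\log|F|$, compared with the harmonic
function on $\Omega\setminus\Delta$ that has boundary values $1$ on $\Delta$ and
$0$ on the circle.)

Write $R_L=G-\sum_{j<L}G_jN^{-j}$, and choose an integer $L'\ge L/\alpha$. On
$\Omega$ we have $|G(z)|\le G(a)$, so $R_{L'}$ is holomorphic there and bounded
uniformly in $N$. It is $\Ord(N^{-L'})$ on $\Delta$, hence $\Ord(N^{-L})$ on $Z$
by \eqn{twoconst}. As $R_L-R_{L'}=\Ord(N^{-L})$, this proves $(*)$. The choice
$a=0$ gives the expansion in (ii).

\subsection{Gauge freedom}
A change of gauge in \cite{hk} alters the distribution of the additive constant
in the field, and preserves that of the centered field. Neither \eqn{path} nor
the cumulants $\kappa_p$ with $p\ge2$ depend on this constant. By the first
expression in \eqn{coef}, every $G_j$ is therefore the same in all gauges, which
completes (ii). We stay with centered fields, the Landau gauge of \cite{hkp}.

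\subsection{Instantons}
Let the class be regular. Let $\Hil$ be the Hilbert space of real functions
$\psi=\sum_nc_ne_n$ with $\|\psi\|^2=\sum_n\la_nc_n^2<\infty$. The
Cauchy--Schwarz inequality gives $\psi(x)^2\le b\|\psi\|^2$. In terms of the
rescaled field $\psi=g\phi$, the action of \eqn{path} is $N\Sigma$, with
\begin{equation}
   \Sigma[\psi]=\frac{\|\psi\|^2}{4z}-\Psi[\psi]\;\;,\quad
   \Psi[\psi]=\log\intk e^{\psi}\,dx\;\;.
\end{equation}
An instanton is a stationary point $\psi\ne0$ of $\Sigma$ in $\Hil$. With the
probability density $f=e^{\psi-\Psi[\psi]}$, stationarity means
\begin{equation}
   \langle\psi,\zeta\rangle_\Hil=2z\intk(f-1)\zeta\,dx
   \quad\textrm{for all $\zeta\in\Hil$}\;.
\label{field}
\end{equation}
Taking $\zeta=\psi$, we get
\begin{equation}
   \|\psi\|^2=2zI[\psi]\;\;,\quad\textrm{where}\quad
   I[\psi]=\intk(f-1)\psi\,dx=\intk(f-1)\log f\,dx\;\;.
\label{virial}
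\end{equation}
For every $\psi\ne0$ we have $I[\psi]>0$, so instantons require real $z>0$. Also
$\Psi[\psi]>0$, by Jensen's inequality, and we define
\begin{equation}
   z_c=\inf_{\psi\ne0}\frac{\|\psi\|^2}{4\Psi[\psi]}\;\;.
\label{wall}
\end{equation}
The familiar bound $e^y\le y+e^{y^2}$ gives $\Psi[\psi]\le b\|\psi\|^2$, so
$z_c>0$. Taking $\psi=te_1$ with $t\to0$ shows that $z_c\le\frac12\la_1$.

\subsubsection{Beyond the wall}
By definition, $\Sigma\ge0$ for $0<z\le z_c$, and $\Sigma$ takes negative values
for $z>z_c$. In the latter case consider a minimizing sequence. It is bounded in
$\Hil$, because $\Psi[\psi]\le\sqrt b\,\|\psi\|$. A subsequence converges
weakly, and by regularity also uniformly. Its limit $\psi$ minimizes $\Sigma$,
and is thus an instanton with negative action. By \eqn{modes} and
Cauchy--Schwarz,
\[
   \sum_{k=1}^N\psi(x_k)\;\le\;\|\psi\|\sqrt{ND_N}
   \;\le\;zD_N+\frac{N\|\psi\|^2}{4z}\;\;.
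\]
Exponentiating and averaging gives $G(z)\ge e^{-N\Sigma[\psi]}$, which grows
exponentially.

\subsubsection{In front of the wall}
By $(*)$, it remains to bound $G(z)$ uniformly in $N$ for $0<z<z_c$. We start
with a crude bound. For $z>0$, the inequality $e^y\le y+e^{y^2}$ and Jensen's
inequality give
$(\intk e^{g\phi}dx)^N\le(\intk e^{g^2\phi^2}dx)^N\le\intk e^{2z\phi^2}dx$.
Since $\phi(x)$ is normal with variance at most $b$, \eqn{path} yields
\begin{equation}
   G(z)\le(1-4zb)^{-1/2}\quad\textrm{if}\;\;4zb<1\;.
\label{crude}
\end{equation}

Next we separate low and high modes by H\"older's inequality, as in Lemma~3.3 of
\cite{al}. Choose $p>1$ with $pz<z_c$, put $q=p/(p-1)$, and choose $d$ such that
$\sum_{n>d}e_n^2/\la_n\le1/(8qz)$. Split \eqn{modes} as $D_N=D'+D''$, with the
modes $n\le d$ in $D'$. Both parts are quadratic discrepancies themselves.

For $D''$, \eqn{crude} gives $\Exp{e^{qzD''}}\le\sqrt2$. For $D'$ we use
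\eqn{path} at the point $pz$. The field now lies in $\Hil$, and by \eqn{wall}
the integrand is
\[
   e^{N\Psi[g\phi]}\;\le\;\exp\Big(\frac{pz}{2z_c}\sum_{n\le d}\xi_n^2\Big)\;\;,
\]
whose average is at most $(1-pz/z_c)^{-d/2}$. Hence, for all $N$,
\begin{equation}
   G(z)\le(1-pz/z_c)^{-d/(2p)}\,2^{1/(2q)}\;\;.
\end{equation}
This proves (iii).

\section{The Lego problem class}
\subsection{Definition and zeroth order}
Here the basis consists of the indicator functions $\vt_n$ of $M\ge2$ bins that
partition $\Kube$. The volumes are $w_n>0$, and $\sigma_n^2=1/w_n$ as in
\cite{hk}. The kernel $\B(x,y)=\sum_n\vt_n(x)\vt_n(y)/w_n-1$ is the orthogonal
projection onto the functions that have mean zero and are constant on each bin.
These functions form $\Hil$, with $\|\psi\|^2=\intk\psi^2dx$, and
$\la_1=\cdots=\la_{M-1}=1$. The class is regular, $G_0$ is as in
\eqn{legoresult}, and $\prop_z=\B/(1-2z)$. We write $w=\min_nw_n\le\frac12$.

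\subsection{Instantons}
\eqn{field} reads $\psi=2z(f-1)$, so $\log f-2zf$ is constant. If $0<2z\le w$,
then $f\le1/w\le1/(2z)$. On $(0,1/(2z)]$ the function $\log y-2zy$ is strictly
increasing, so $f$ is constant and $\psi=0$. This step is essentially that of
\cite{hk}.

\subsection{The wall}
We first show that only one direction matters in \eqn{wall}, using the two-point
comparison of Bennett and Hoeffding \cite{bh}. Let $\vt$ be the indicator of a
smallest bin, and put $\psi_t=t(\vt-w)$. Given $\psi\ne0$, choose $t>0$ with
$\|\psi\|^2=\|\psi_t\|^2=t^2w(1-w)$. The value of $\psi$ on bin $n$ is
\[
   \frac1{w_n}\intk\psi\,(\vt_n-w_n)\,dx
   \;\le\;\|\psi\|\sqrt{\frac{1-w_n}{w_n}}\;\le\;t(1-w)\;\;.
\]
Let $\Pi(y)$ be the quadratic polynomial that is tangent to $e^y$ at $y=-tw$ and
equal to it at $y=t(1-w)$. By the remainder formula for interpolation,
$e^y-\Pi(y)$ has the sign of $(y+tw)^2(y-t(1-w))$. Thus $e^\psi\le\Pi(\psi)$.
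Since $\psi$ and $\psi_t$ have the same first two moments,
\[
   \intk e^\psi dx\;\le\;\intk\Pi(\psi)\,dx\;=\;\intk\Pi(\psi_t)\,dx
   \;=\;\intk e^{\psi_t}dx\;\;.
\]

What remains is the inequality of Kearns and Saul \cite{ks}, which we derive
from the tangent bound of \cite{jj}. The function
$\omega(r)=\log\cosh(\frac12\sqrt r)$ is concave on $[0,\infty)$, because
$\omega'(r)=\tanh(\frac12\sqrt r)/(4\sqrt r)$ decreases. With $\ell$ from
\eqn{legoresult}, the numbers $1-w$ and $w$ equal
$e^{\pm\ell/2}/(2\cosh\frac\ell2)$. Therefore
\begin{align*}
   \Psi[\psi_t]
   &\;=\;\tfrac t2\tanh\tfrac\ell2+\omega\big((t-\ell)^2\big)-\omega(\ell^2)\\
   &\;\le\;\tfrac t2\tanh\tfrac\ell2+\omega'(\ell^2)\,(t^2-2t\ell)
    \;=\;\omega'(\ell^2)\,t^2\;=\;\frac{\sinh\ell}{2\ell}\,\|\psi_t\|^2\;\;.
\end{align*}
If $\ell>0$, equality holds at $t=2\ell$, and so $z_c=\ell/(2\sinh\ell)$. If
$\ell=0$, the bound reads $z_c\ge\frac12$, and we already know that
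$z_c\le\frac12\la_1=\frac12$. This proves (iv).

In particular $z_c<\frac12$ whenever $w<\frac12$: negative actions occur before
the singularity of $G_0$, as found in \cite{hk}. For $w=0.09$, the example
plotted there, $z_c\approx0.231$, to be compared with the upper bound
$w\log w/(w-1)\approx0.238$ of \cite{hk}. For equal bins, $2Mz_c$ is the known
critical inverse temperature of the mean-field Potts model \cite{ew}.

\section{The $L_2^*$-discrepancy and the Wiener problem class}
\subsection{Definition and zeroth order}
Let $s=1$. The $L_2^*$-discrepancy is $D_N=N\int_0^1(F_N(y)-y)^2dy$, where
$F_N(y)$ is the fraction of the points below $y$. Parseval's identity in the
basis $\sqrt2\sin n\pi y$ brings it into the form (\ref{modes}), with
\[
   e_n(x)=\sqrt2\cos n\pi x\;\;,\quad\la_n=n^2\pi^2\;\;,\quad n=1,2,\ldots\;\;.
\]
The corresponding $\phi$ is Brownian motion minus its mean. The class is
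regular, and $\Hil$ consists of the absolutely continuous functions of mean zero
with $\|\psi\|^2=\int_0^1\psi'^2dx<\infty$. \eqn{zero} gives the propagator and,
by Euler's product for the sine, the function $G_0$ in (v).

\subsection{The wall}
We claim that
\begin{equation}
   I[\psi]<\frac{\|\psi\|^2}{\pi^2}\quad\textrm{for all $\psi\ne0$ in $\Hil$}\;.
\label{key}
\end{equation}
Put $h(x)=\int_0^x(f-1)\,dy$, so that $h(0)=h(1)=0$. We use the co-ordinate
halfway between $x$ and the distribution function of $f$:
\[
   r=x+\tfrac12h(x)\;\;,\quad dr=\tfrac12(f+1)\,dx\;\;.
\]
It also runs from $0$ to $1$. The inequality $|y|\ge|\tanh y|$ at
$y=\frac12\log f$ gives $(f-1)\log f\ge2(f-1)^2/(f+1)$, strictly where $f\ne1$.
Hence
\begin{equation}
   I[\psi]\;>\;\int_0^1\frac{2(f-1)^2}{f+1}\,dx
   \;=\;\int_0^1\Big(\frac{dh}{dr}\Big)^2dr
   \;\ge\;\pi^2\!\int_0^1h^2\,dr\;=\;\pi^2\!\int_0^1h^2\,dx\;\;.
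\label{wirt}
\end{equation}
The second inequality is Wirtinger's, for a $C^1$ function that vanishes at both
ends. The last equality holds because $\int h^2\,dh=0$. Integration by parts
gives $I[\psi]=-\int_0^1h\psi'\,dx$, so that
$I[\psi]^2\le\|\psi\|^2\int_0^1h^2dx<\|\psi\|^2I[\psi]/\pi^2$. This is
\eqn{key}.

Comparison of \eqn{key} with \eqn{virial} shows that every instanton has
$2z>\pi^2$. For $z>z_c$ there is an instanton, by (iii), so
$z_c\ge\frac12\pi^2$. Since also $z_c\le\frac12\la_1=\frac12\pi^2$, the wall is
at $\frac12\pi^2$, and instantons exist exactly for real $z$ beyond it.

\subsection{The action of the instantons}
It remains to show that every instanton, minimizing or not, has negative action.
\eqn{field} says that $\psi'=-2zh$. Thus $v=\log f$ satisfies
$v''=-2z(e^v-1)$ and $v'(0)=v'(1)=0$. As in \cite{hk}, there is a conserved
energy $E>0$:
\[
   v'^2=4z\,(E-U(v))\;\;,\quad U(y)=e^y-1-y\;\;.
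\]
At a zero of $v'$ we have $U(v)=E$, and so $v''\ne0$. The zeros of $v'$
therefore cut $[0,1]$ into a finite number $m\ge1$ of intervals. On each of
them, $v$ runs monotonically from one root of $U=E$ to the other.

Put $Q(y)=y\coth\frac y2$, a smooth even function, and
$R(y)=\sqrt{\max(E-U(y),0)}$. From \eqn{virial} and
$\Psi[\psi]=-\int_0^1v\,dx$ we obtain
\begin{align*}
   \Sigma[\psi]
   &\;=\;\frac12\int_0^1(e^v+1)\,v\,dx
    \;=\;-\frac1{4z}\int_0^1v''Q(v)\,dx
    \;=\;\frac1{4z}\int_0^1Q'(v)\,v'^2\,dx\\
   &\;=\;\frac{m}{2\sqrt z}\int_0^\infty Q'(y)\,[R(y)-R(-y)]\,dy\;\;.
\end{align*}
For $y>0$, both $Q'(y)=(\sinh y-y)/(2\sinh^2\frac y2)$ and
$U(y)-U(-y)=2(\sinh y-y)$ are positive. The last integrand is therefore nowhere
positive, and it is negative for small $y>0$. So $\Sigma[\psi]<0$, which proves
(v).

\section{Conclusion}
For regular classes, the perturbation series of \cite{hk} is an asymptotic
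expansion everywhere to the left of the wall (\ref{wall}). The proof needs a
Taylor estimate on a segment of the negative axis, and mere boundedness
elsewhere. The wall of the Lego class follows from two quadratic bounds, and
that of the one-dimensional Wiener class from \eqn{wirt}. The Hessian analysis
of \cite{hk}, and its study of the period and the action as functions of the
energy, are not needed for these conclusions and have not been reproduced.

For regular classes the imaginary axis lies inside the region of validity. The
series may thus be transformed term by term to give $\Exp{\tau(D_N)}$, for any
$\tau(t)=\int e^{iyt}\hat\tau(y)\,dy$ with $\hat\tau$ integrable and of compact
support. We claim no pointwise expansion of a probability density; the Lego
discrepancy has no density at finite $N$.

\section*{Appendix A: The expansion on the negative axis}
This is the usual Edgeworth estimate for a characteristic function (cf.\
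\cite{petrov}), with the dependence on $\phi$ kept explicit. Let
$z=-\frac12t^2$ with $0\le t\le1$. Fix $L\ge1$, and let $C$ denote constants
that depend only on $L$. Put
\[
   \chi(\vp)=\intk e^{i\vp t\phi}\,dx\;\;,\quad
   \rho=1+\Big(\intk\phi^{6L}\,dx\Big)^{1/(6L)}\;\;.
\]
Since $\phi(x)$ is normal,
$\int\rho^{6L}d\mu\le C(1+\intk\B(x,x)^{3L}dx)<\infty$.

We have $\chi(0)=1$, $\chi'(0)=0$ and $|\chi^{(p)}|\le\rho^p$ for $p\le2L+2$.
For $0\le\vp\le1/\rho$ it follows that $|\chi-1|\le\frac12$ and
$|(\log\chi)^{(p)}|\le C\rho^p$. On this interval, the function
\[
   W(\vp)=\frac{\log\chi(\vp)}{\vp^2}=\int_0^1(1-r)\,(\log\chi)''(r\vp)\,dr
\]
satisfies $\re W\le0$ and $|W^{(p)}|\le C\rho^{p+2}\le C\rho^{3p}$ for
$1\le p\le2L$. Hence $|(e^W)^{(p)}|\le C\rho^{3p}$ for $0\le p\le2L$. By
\eqn{pot}, the Taylor coefficients of $e^W$ at $0$ are $e^{z\kappa_2}P_j$. For
$\vp=N^{-1/2}\le1/\rho$, Taylor's formula therefore gives
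\[
   \Big|\chi(\vp)^N-e^{z\kappa_2}\sum_{j<2L}P_j\,\vp^j\Big|
   \;\le\;C\,(\rho^3\vp)^{2L}\;=\;C\rho^{6L}N^{-L}\;\;.
\]
This bound also holds for $\vp>1/\rho$, because then $\rho^3\vp>1$, while
$|\chi|\le1$ and $|e^{z\kappa_2}P_j\vp^j|\le C(\rho^3\vp)^j$. We now integrate
over $\mu$. By \eqn{path} the first term gives $G(z)$. The terms with odd $j$
vanish by the symmetry $\phi\mapsto-\phi$, and the others give \eqn{coef}. So
\eqn{series} holds uniformly for $-\frac12\le z\le0$.

\end{document}
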